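# Pulling Blocks to Reach a Goal: A Short Proof of Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ani et al. studied whether an agent can reach a goal by pulling blocks on a board with fixed blocks or thin walls. They proved this PSPACE-complete for every strength, for optional and forced pulls, and with or without gravity, apart from one case. That case (optional pulls, strength 1, fixed blocks, gravity) they proved NP-hard. We give a shorter proof of all these results. In place of their four source problems we use one construction from Nondeterministic Constraint Logic, completed in one of two ways. No gadget has more than two movable blocks. The exact complexity of the exceptional case remains open.

## 1 Introduction

Motion planning among movable obstacles is hard even when the obstacles are unit squares on a grid. The best-known example is Sokoban, where the agent pushes them [4]. This paper concerns the Pull problems [1, 7], where it pulls them.

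A move takes the agent to an adjacent empty cell. Movable blocks in an unbroken line directly behind the agent can follow it by one cell. The question is whether the agent can reach a given goal cell. There are four parameters.

1. **Optional or forced pulls.** In Pull? the agent decides how many blocks follow. In Pull! as many follow as possible.
2. **Strength.** At most *k* blocks follow. Here *k* is a positive integer or ∗ (no limit), and conditions such as *k* ≥ 2 include ∗.
3. **Obstacles.** The board may have fixed blocks (F) or thin walls between cells (W).
4. **Gravity (G).** After every move, the movable blocks fall until they are supported. The agent does not fall.

We reprove the following theorem of Ani et al. [1].

**Theorem 1.1.** *Every Pull problem with fixed blocks or thin walls is PSPACE-complete, except possibly Pull?-1FG, which is NP-hard.*

Four thin walls imitate a fixed block, so it suffices to treat the problems in Table 1. All the problems lie in PSPACE by Savitch's theorem [8], since a position has polynomial size.

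| Problem | Result | Source problem in [1] | Here |
|---|---|---|---|
| Pull?-*k*F, Pull!-*k*F | PSPACE-complete | asynchronous constraint logic | §3 |
| Pull!-*k*FG | PSPACE-complete | self-closing doors | §3 |
| Pull?-*k*FG (*k* ≥ 2), Pull?-1WG | PSPACE-complete | nondeterministic locking 2-toggles | §4 |
| Pull?-1FG | NP-hard | crossing NAND gadgets | §5 |

**Table 1.** The cases of Theorem 1.1.

Ritt [7] had earlier proved Pull?-*k*F NP-hard. The only previous proof of Theorem 1.1 that we know is that of [1]. Each of its last three rows needs a separate hardness theorem for planar motion planning through gadgets [1, 2, 5]. We need none of these, and take only constraint logic [6] as given.

In our construction an edge is a block that covers one of two doors, and a vertex is a room that the agent can leave only while the vertex is satisfied. What remains is to let the agent travel between the faces of the graph. This takes no further gadget for crossing edges: the agent crosses through the rooms of degree-2 vertices.

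Several ideas are borrowed. From [1] we take the trapping of an agent who violates a constraint, the return diode at an AND vertex, the 1-toggle and its track, the two-stage diode for forced pulls, and the use of single-use diodes. Diodes without gravity are due to Ritt [7]. Lemma 2.2(a) is a form of Viglietta's observation on asynchronous constraint logic [9]. Letting each vertex hold a sufficient set of edges, and moving the agent along a spanning tree of the dual graph, both appear in [3, 5]. Every pulling gadget that we use is verified below.

Section 2 gives the common construction. Section 3 completes it with diodes, and Section 4 with 1-toggles. Section 5 reuses Section 3 with diodes that work only once.

## 2 From Constraint Logic to Pulling Blocks

### 2.1 Nondeterministic Constraint Logic

A *constraint graph* is a directed graph in which the edges at each vertex are divided into *groups*.

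- An *OR vertex* has degree 2 or 3, and each of its edges is a group.
- An *AND vertex* has degree 3. Its *blue* edge is one group, and its two *red* edges form the other.

Colors are local, so the two ends of an edge need not agree. A group is *inward* if all its edges point to the vertex. A vertex is *satisfied* if it has an inward group. Initially all vertices are satisfied, and a *move* reverses one edge while keeping them so.

**Theorem 2.1** (Hearn and Demaine [6, §3.2]).

*(a) It is PSPACE-hard to decide whether some sequence of moves reverses a given edge of a planar constraint graph.*

*(b) There is a fixed planar gadget of AND and OR vertices, with four loose edges, that can replace a crossing of two edges. Two opposite loose edges never both point out of it, and a reversal of either crossing edge can be simulated by moves within it.*

We assume that there are no loops. A loop in [6] can be replaced by a directed 2-cycle through a new OR vertex without affecting any other edge.

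It is convenient for the target edge to start at an unconstrained leaf *t*. If the target is *u* → *v*, replace it by an AND vertex *x* with blue edge *x* → *v* and red edges *u* → *x* and *t* → *x*. The red edges are frozen until the blue edge is reversed, and are free afterward. Hence the edge at *t* can be reversed exactly when the old target could.

From now on, *G* is a connected plane constraint graph with such a leaf. It is *solvable* if the edge at *t* can be reversed.

Form a graph *H* from *G* in two steps.

1. Replace each edge by a directed path of six edges, whose five *inner vertices* *w*₁, …, *w*₅ are OR vertices.
2. At each vertex *v* ≠ *t* of *G*, choose an inward group, and reverse every other edge of *H* that points to *v*.

A *release* takes two inward groups at a vertex, keeps one, and reverses the edges of the other.

**Lemma 2.2.**

*(a) If H is solvable, then so is G.*

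*(b) If G is solvable in N moves, then H is solvable by O(N) releases, of which only the last is at the neighbor of t.*

*Proof.* Say that a vertex *v* of *G* *holds* an incident edge *e* if the end edge at *v* of the path of *e* points to *v*. The five inner vertices need five of the six edges. So at most one endpoint holds *e*, and if neither does, some inner vertex has both its edges inward.

(a) Follow a solution of *H*. Whenever a vertex comes to hold an edge, direct that edge of *G* toward it. Held edges then always point to their holders, so all vertices of *G* stay satisfied. At the end, *t* holds its edge.

(b) An edge that nobody holds can be handed to either endpoint by at most five releases: start at the inner vertex with two inward edges and work toward that endpoint.

Now follow a solution of *G*. We maintain that each *v* ≠ *t* holds exactly one group, and that this group is inward in *G*. Suppose the next move reverses an edge held by *v*. Then another group at *v* is inward in *G*, and nobody holds its edges. Hand them to *v*, and release the old group. After the last move, hand the target edge to *t*.

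Finally, at the first release at the neighbor of *t*, we may as well release the edge to *t* and stop. ∎

### 2.2 Slider Gadget

In our figures, `#` is a fixed block, `o` is a movable block, and every other cell is empty. Corridors attach at the other lettered cells.

```
    (a)              (b)               (c)

# # l r # #      # # l # R #      # # l # r # #
# . o . . #      # . o . . #      # . o o . . #
# L # # R #      # L # r # #      # L # # # R #
```

**Figure 1.** Sliders. Type (d) is type (a) with a thin wall between `l` and `r`.

A *slider* has two *ends* `L` and `R`, with respective *doors* `l` and `r`. Its middle row is the *track*. As drawn, `r` is *open* and `l` is *closed*. We use the four types under the following conditions.

- Types (a), (c) and (d) are used with gravity.
- Type (c) is used with optional pulls and *k* ≥ 2.
- Type (b) is used without gravity, and the corridors at its doors cannot be entered from their far ends.

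**Lemma 2.3.** *Under these conditions, we may assume that exactly one door is open at any time. The agent can walk from that door's end out through the door without changing the slider. It can also close that door, which opens the other one and leaves the agent at the end belonging to the door it closed. It cannot change the slider in any other way, or pass through it from one end to the other.*

*Proof.* By symmetry, consider the state drawn. The block cuts `L` off, and the walk from `R` to `r` never has a movable block behind it.

A horizontal pull needs two free track cells on one side of the block. So the only one is the step from the track cell next to `r` to the track cell next to `R`, and it has the stated effect. In (c) the agent could pull just one of the two blocks. That closes both doors forever, so pulling both is at least as good.

A vertical pull must start from the cell of the closed door. With gravity, the lifted block drops straight back. In (b) the agent is never in that cell, since it can reach a door's cell only through the open door and must return to the track to close it. ∎

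### 2.3 Rooms, Halls, and Exits

Give each vertex of *H* a *room* and each face a *hall*. Both are trees of empty corridors.

Put a slider on each edge, with its ends attached to the rooms of the two endpoints. The door at the end attached to *v* is a *door of v*. It is open exactly when the edge points to *v*, so closing a door reverses an edge.

Join each door to the hall on its side of the edge. The two doors lie on opposite sides in type (b), and on the same side in the other types. By mirroring a slider left to right, we can choose the side of one of its doors. We make two exceptions.

- At an AND vertex *v* with red edges *e*₁ and *e*₂, detach the slider of *e*₂ from the room. Put *v*'s door of *e*₁ on the side facing *e*₂, and join it to the detached end instead of the hall. Call this corridor *v*′.
- The room of *t* is joined directly to its hall, where the agent starts. The door of *t* leads only to the goal.

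```
OR vertex:    room ---[ e ]--- hall          (one for each edge e)

AND vertex:   room ---[blue]--- hall
              room ---[ e1 ]--- v' ---[ e2 ]--- hall
```

**Figure 2.** The exits of a room. Brackets denote doors.

Each group now has an *exit*, a path from the room to a hall through the doors of that group (Figure 2). Two facts drive the proofs:

- A vertex is satisfied exactly when one of its exits is fully open.
- An agent who closes a door is left on the room's side of that door.

The construction is planar, and the additions below keep it so. To obtain a board, take an orthogonal grid drawing and enlarge it by a constant factor. Place each gadget upright, bend the corridors to meet it, and fill all unused cells with fixed blocks. This takes polynomial time.

## 3 Pull?-*k*F, Pull!-*k*F, and Pull!-*k*FG are PSPACE-complete

### 3.1 Diode Gadgets

A *diode* can be crossed from `I` to `O` any number of times, but an agent who enters at `O` can never leave at `I`. A *single-use diode* is the same, except that it can be crossed only once.

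```
    (a)              (b)

# # # # # #      # # # # # #
# . . . # #      I . . . # #
# 1 2 o 4 #      # 1 2 o 4 #
# # 5 # . #      # # # # O #
# . 6 # . #
# I # # O #
```

**Figure 3.** Parts for diodes. The block stands on cell 3.

**Lemma 3.1.** *For every strength:*

*(i) Without gravity, Figure 3(a) is a diode, for both optional and forced pulls.*

*(ii) With gravity, Figure 3(a) is a single-use diode.*

*(iii) With gravity and forced pulls, two copies of Figure 3(b) in series form a diode.*

*Proof.* To cross in (i) or (iii), walk to 2 and step to 1, pulling the block to 2. Go through the upper row to 3, and step to 4, pulling the block back. No other step of this walk has a movable block behind it.

(i) The walls confine the block to cells 3, 2 and 5, and each of these separates `I` from `O`. From the `O` side, the only pulls take the block from 5 to 2 or from 2 to 3. Both leave the agent on the `O` side.

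(ii) On cell 3 the block separates `I` from `O`, and the only possible pull is to 2, from the `I` side. The block then falls to 6, and the agent walks to `O`. There is no room to pull the block sideways from 6, and it drops back if lifted. So it separates `I` from `O` forever.

(iii) In each copy the block is confined to 2 and 3. An agent crossing a copy must step from 3 to 4, which drags the block onto 3. From the `O` side it can then neither pass the block nor pull it. So an agent who has crossed the first copy can leave only by crossing the second. The second block is therefore on 3 whenever the agent is outside the pair, and it stops any entry from `O`. ∎

### 3.2 Proof of PSPACE-completeness

Use sliders of type (a) if there is gravity, and of type (b) if not. Complete the board as follows.

1. Put a diode, pointing away from the slider, in every corridor that leaves a door.
2. Add a diode from each hall into each room that borders it.
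3. At each AND vertex *v*, add a diode from *v*′ to the room, where *e*₂ used to be attached.
4. On each six-edge path, put both doors of *w*₂ on the left and both doors of *w*₄ on the right. This fixes one door on each of the four middle sliders, so it does not conflict with the choice for *e*₁.

In type (a) the two doors share one corridor, which matters in two places. The other door of *e*₁ also leads to *v*′, and we allow this. The other door of *t*'s slider would lead to the goal, so we fill its cell with a fixed block. The releases of Lemma 2.2(b) never need that exit.

**Lemma 3.2.** *If the agent can reach the goal, then G is solvable. If G is solvable in N moves, then the agent can reach the goal with O(N·|G|) diode crossings.*

*Proof.* Suppose that the agent closes a door and leaves *v* unsatisfied. It is then in the room of *v*, or in *v*′ having just closed *e*₂. Every exit has a closed door ahead of it, and the diodes of step 2 point inward. From there it can only close more doors of *v*, so it is trapped.

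A winning play therefore makes only legal moves of *H*. It opens the door of *t*, so *G* is solvable by Lemma 2.2(a).

Conversely, while all vertices are satisfied, an open exit takes the agent to a hall without changing any slider. (If it leads into *v*′ of a neighboring vertex *v*, the agent continues to the room of *v* and takes an open exit there.) So the agent can cross any edge of *G* leftward through the room of *w*₂, and rightward through the room of *w*₄. It can thus travel from any hall to any room with O(|*G*|) diode crossings.

To perform a release, the agent enters the room, closes the doors of the released group, and leaves by the exit of the kept group. For a red group, it walks through *e*₁, closes *e*₂, returns by the diode of step 3, and closes *e*₁. It performs the releases of Lemma 2.2(b) in turn and then walks to the goal. It never declines a pull that would change a gadget, so this play also works with forced pulls. ∎

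Theorem 2.1(a), Lemma 3.1(i) and (iii), and Lemma 3.2 give the first two rows of Table 1.

**Theorem 3.3.** *Pull?-kF, Pull!-kF and Pull!-kFG are PSPACE-complete for every k, including ∗.*

## 4 Pull?-*k*FG for *k* ≥ 2 and Pull?-1WG are PSPACE-complete

In this section pulls are optional and there is gravity. We use sliders of type (c) for Pull?-*k*FG and of type (d) for Pull?-1WG. Their two doors have separate corridors, and the agent can pass an open door in either direction without closing it.

**1-toggle.** Join the two ends of a slider by a corridor. The result is a *1-toggle*, a passage between the two doors. To cross it, the agent enters by the open door, closes it, and walks around to the other door. Since only one door is open, a 1-toggle can be entered only on the side where it was last left.

Complete the board of Section 2.3 as follows.

1. Put a 1-toggle at the hall end of every exit, initially open toward the hall.
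2. Choose a spanning tree of the dual of *G*, rooted at the face containing *t*. Each tree edge crosses a six-edge path between a parent face and a child face. Put the doors of that path's four middle sliders on the parent side, and join the room of *w*₃ directly to the child's hall.

Thus every hall other than the root hall becomes part of a room.

**Theorem 4.1.** *Pull?-kFG for k ≥ 2, including ∗, and Pull?-1WG are PSPACE-complete.*

*Proof.* We show that the agent can reach the goal exactly when *G* is solvable.

Suppose that *G* is solvable. The agent performs each release of Lemma 2.2(b) as a round trip from the root hall. Let the release be at *v*, and let *X* be the exit of the kept group.

The agent descends the tree to the hall of *X*, entering each child hall through an open exit of its *w*₃. It enters the room of *v* through *X* and closes the doors of the released group, closing *e*₂ before *e*₁ for a red group. None of these doors is on its route from the root hall, so it can retrace that route, which resets the 1-toggles. After the last release it walks to the goal.

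For the converse, cut the board at every 1-toggle and between the two halves of every edge slider. Call the pieces *zones*. The root zone consists of the root hall, the room of *t* and the goal. Every other zone consists of one room, its exits, and possibly a child hall.

Direct each 1-toggle from its hall to its exit. It leads either to the zone of a child hall or to a zone with no hall, so the zones form an acyclic digraph. At all times, the 1-toggles last crossed forward form a directed path from the root zone to the agent's zone. Indeed, a forward crossing extends this path, and the only backward crossing available is that of its last 1-toggle.

A winning play ends in the root zone. So each visit to a vertex *v* ≠ *t* that begins through an exit *X* must also end through *X*.

During such a visit, no door of *v* can be reopened, because that requires entering the zone of a neighbor of *v*. If the zone of *v* has no hall, the visit reaches no other zone at all. Otherwise *v* is some *w*₃, and its neighbors *w*₂ and *w*₄ can be entered only from the parent hall.

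Closing a door of *X* during the visit would therefore strand the agent on the room's side of it, so a winning play never does this. To close any other door of *v*, the agent must first pass through all of *X*, which is then still open. Hence *v* stays satisfied.

The play thus makes only legal moves of *H*, and it opens the door of *t*. By Lemma 2.2(a), *G* is solvable. ∎

## 5 Pull?-1FG is NP-hard

The board of Section 3 also works with single-use diodes, provided that *G* has a short solution whenever it has one.

**Theorem 5.1.** *Pull?-1FG is NP-hard.*

*Proof.* We reduce from satisfiability of a CNF formula φ, using the circuit reading of constraint logic from [6]. By adding clauses *x* ∨ ¬*x*, assume that every literal occurs. Write φ as a circuit on its literals, with two-input gates and two-output splitters. Regard the circuit as a constraint graph:

- A variable is a degree-2 OR vertex whose edges carry its two literals.
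- A splitter is an AND vertex with blue input.
- An AND gate is an AND vertex with blue output.
- An OR gate is an OR vertex.
- The output wire ends at *t*.

Direct every wire against the flow of the signal, which satisfies every vertex. Call a wire *on* when it is reversed. The constraints say exactly that opposite literals are not both on, and that an output is on only if the inputs it requires are on.

So the graph is solvable only if φ is satisfiable. Conversely, given a satisfying assignment, turning on the true wires in topological order solves it.

Draw this graph with polynomially many crossings, and replace them using Theorem 2.1(b) to obtain *G*. The crossing gadget has constant size, so simulating a reversal costs O(1) moves per crossing. Hence *G* is unsolvable if φ is unsatisfiable, and is solvable in polynomially many moves otherwise.

Build the board of Section 3.2 with sliders of type (a). Let *p* be the polynomial bound on diode crossings given by Lemma 3.2. Replace each diode by *p* parallel copies of the single-use diode of Lemma 3.1(ii). Such a bundle can be crossed forward *p* times and never backward, which is all that the proof of Lemma 3.2 requires. The goal is therefore reachable exactly when φ is satisfiable. ∎

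Theorems 3.3, 4.1 and 5.1 together prove Theorem 1.1.

## 6 Open Problems

1. The gap for Pull?-1FG left in [1] remains. By Lemma 3.2, a reusable diode for this problem would prove it PSPACE-complete.
2. Do the problems of Section 4 have a reusable diode? If so, Section 3 would cover them too.
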